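\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myexample}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{\LARGE\bf Learning without Recall at Chernoff's Rate\\ by Signal-Driven Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a strongly connected directed graph receive private signals about a state drawn from a finite set. In the gossip without recall rule of Rahimian, Shahrampour and Jadbabaie, each agent polls a random neighbor and applies Bayes' rule to that neighbor's belief. We ask what she gains by looking at her own signal before deciding whom to poll. For finite signal spaces with positive likelihoods, we show that beliefs remain exact Bayesian posteriors, while the random walk that collects the signals acquires a stationary law that depends on the unknown state. This can multiply the worst-case learning rate by a factor arbitrarily close to the number of states, and by no more. When the states are globally identifiable and each node of a fixed graph is replaced by $r$ agents, a single time-invariant protocol comes within $O(e^{-cr})$, in all states at once, of Chernoff's rate for sequential design of experiments constrained to the cycles of the graph. We prove a converse for memoryless rules that may read all neighbors, but must be calibrated on a small test network for all signal structures. No such rule exceeds Chernoff's rate, and on every strongly connected network the time-invariant ones are no faster, for the slowest agent, than signal-driven polling.
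\end{abstract}

\section{Introduction \& Background}

When no member of a group can identify an unknown state from her own observations, the members must rely on one another. Exact Bayesian inference then requires them to trace the origin of everything they hear, and a large literature studies simpler updates instead \cite{JMST,NOU,LJS}. Under geometric averaging of beliefs, a false state $\theta'$ is rejected at the exponential rate $\sum_m\pi_mD_m(\theta\|\theta')$. Here $D_m$ is the relative entropy between the signal laws of agent $m$ under the true and false states, and $\pi$ is the Perron vector of the averaging weights \cite{LJS}.

Rahimian, Shahrampour and Jadbabaie \cite{RSJ} obtain the same formula for a rule that does no averaging. Each agent polls one random neighbor and uses the reported belief as her prior. A belief then consists of the signals met by a random walk that runs backward in time, and $\pi$ is the stationary law of that walk. \.Inan et al.\ \cite{IKTS} extend the formula to partial replacement of beliefs and give large deviation estimates for full replacement. In these results one vector $\pi$ must serve every state. If different states are best recognized by different agents, the weight has to be divided among them.

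Higher rates are known for other rules. The min-rule \cite{MRS} keeps a second belief in memory and achieves at least $\max_mD_m(\theta\|\theta')$. One can also inflate any rate by raising all likelihoods to a power, so rates alone do not rank arbitrary rules; see \cite{SCMS} for an evaluation by error probabilities. The rule of \cite{RSJ}, however, produces \emph{calibrated} beliefs: a state that is given probability $0.99$ is true with probability $0.99$. For calibrated beliefs the rate has a direct meaning, since an agent who announces a state only when her belief in it exceeds $1-\alpha$ makes a false announcement with probability at most $\alpha$.

In this paper we let each agent observe her signal first and choose whom to poll afterwards. This takes no additional memory or communication, and it preserves calibration. The walk is now steered by the signals that it reads, so the agents act as the states of an automaton that decides which past observations enter a belief. For finitely many states and finite signal spaces with positive likelihoods, we find the resulting rates and show that they can exceed the best worst-case rate of \cite{RSJ} by any factor below the number of states. Under global identifiability, we then give two families of large networks on which a fixed protocol approaches Chernoff's rate \cite{Chernoff}, namely the rate of the best walk that could be chosen if the state were known. The first family is obtained by replicating the nodes of any strongly connected digraph. The second consists of undirected networks with self-loops and a long path along which all signal structures recur. Finally, we show that no memoryless rule exceeds Chernoff's rate if it must be calibrated on a small test network for all signal structures, and that among time-invariant rules of this kind signal-driven polling is optimal on each network.

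The idea of making the stationary law of an automaton depend sharply on the state is due to Hellman and Cover \cite{HC}, who also applied it to two-armed bandits \cite{CH}. See \cite{Yakowitz} for several hypotheses, \cite{DOT} for agents in tandem, and \cite{BOS} for a survey. Our constructions adapt that idea. Here the automaton is the network itself, it reads time backward, and its purpose is to select the evidence for an exact posterior. That selection based on observed data can be ignored in the likelihood is also classical \cite{Rubin}. The converse is related to results showing that averages of calibrated forecasts are miscalibrated or inefficient \cite{RG,Satopaa}, and that unknown dependence favors single sources \cite{OIL} or linear merging \cite{Wang}. Our test network is the common-source configuration studied in \cite{ER}. We are not aware of earlier work on signal-dependent polling in the model of \cite{RSJ}.

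Section~\ref{sec:model} sets up the model. Section~\ref{sec:walk} computes the rate of a signal-driven walk, and Section~\ref{sec:attain} constructs walks that approach Chernoff's rate. Section~\ref{sec:converse} proves the converse and ends with an example. Section~\ref{sec:conclusions} concludes.

\section{The Model}\label{sec:model}

\paragraph*{Notation} We write $[n]=\{1,\dots,n\}$, use boldface for random variables, and let $\one$ be the all-ones vector. Products of vectors are coordinatewise, and $\delta_v$ is the point mass at $v$. The network $\cG$ is a strongly connected digraph on $[n]$, and $\cN(i)\ne\emptyset$ is the set of agents whose beliefs $i$ can see. Self-loops are allowed but not required. Walks and cycles step from $i$ to a member of $\cN(i)$.

\paragraph*{The Environment} The state $\boldsymbol\theta$ is drawn from a finite set $\Theta$, $|\Theta|\ge2$, according to a common prior $\nu>0$. Probability and expectation given $\boldsymbol\theta=\theta$ are denoted by $\mathbb P_\theta$ and $\mathbb E_\theta$.

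\paragraph*{Signals} At each time $t\ge0$, agent $i$ sees a signal $\bs_{i,t}$ from a finite set, with law $\ell_i(\cdot|\theta)>0$. Given the state, the signal profiles are i.i.d.\ over time, but they may be correlated across agents. We merge any signals of an agent whose likelihood vectors are proportional. Put
\[
D_i(\theta\|\theta')=\sum_s\ell_i(s|\theta)\log\frac{\ell_i(s|\theta)}{\ell_i(s|\theta')},
\]
and let $B>0$ bound all the logarithms $|\log(\ell_i(s|\theta)/\ell_i(s|\theta'))|$. The states are \emph{globally identifiable} if for all $\theta\neq\theta'$ some agent $i$ has $D_i(\theta\|\theta')>0$.

\paragraph*{Beliefs} Let $\cH$ be the group of positive vectors on $\Theta$ modulo positive scalars. We identify a belief $\mu$ with $u=\mu/\nu\in\cH$, and a signal $s$ of agent $i$ with $z_i(s)=\ell_i(s|\cdot)\in\cH$. The prior is then $\one$, and Bayes' rule maps $u$ to $uz_i(s)$. The belief of agent $i$ at time $t$ is written $\bmu_{i,t}$ or $\bu_{i,t}$, with $\bu_{i,0}=z_i(\bs_{i,0})$. A random belief $\bmu$ is \emph{calibrated} if $\mathbb P\{\boldsymbol\theta=\theta\mid\bmu\}=\bmu(\theta)$ almost surely for all $\theta$.

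\section{Polling after Observing: A Walk Steered by the Signals It Reads}\label{sec:walk}

A \emph{polling protocol} gives each agent $i$ and signal $s$ a probability vector $(p_{ij}(s))_{j\in\cN(i)}$. At time $t\geq1$, agent $i$ draws a neighbor $\mathbf j$ from $p_{i\cdot}(\bs_{i,t})$, using fresh randomness, and sets
\begin{equation}\label{eq:update}
\bu_{i,t}=\bu_{\mathbf j,t-1}\,z_i(\bs_{i,t}).
\end{equation}
The protocols of \cite{RSJ} are \emph{signal-blind}: $p_{ij}(s)$ does not depend on $s$.

Fix $i$ and $t$. Put $\bi_0=i$, and let $\bi_{\tau+1}$ be the agent polled by $\bi_\tau$ at time $t-\tau$. Iterating \eqref{eq:update} gives
\begin{equation}\label{eq:product}
\bu_{i,t}=\prod_{\tau=0}^{t}z_{\bi_\tau}(\bs_{\bi_\tau,t-\tau}).
\end{equation}
The agent $\bi_\tau$ is determined by periods later than $t-\tau$. Hence the probability under $\theta$ that the walk visits $i_0,\dots,i_t$ and reads $s_0,\dots,s_t$ is
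\begin{equation}\label{eq:record}
\prod_{\tau=0}^{t}\ell_{i_\tau}(s_\tau|\theta)\prod_{\tau=0}^{t-1}p_{i_\tau i_{\tau+1}}(s_\tau).
\end{equation}
The second product does not involve $\theta$. So \eqref{eq:product} is exactly the posterior given the walk and its signals, and by the tower property it is calibrated.

By \eqref{eq:record}, the walk is a Markov chain under $\mathbb P_\theta$, with transition matrix
\[
P^\theta_{ij}=\sum_s\ell_i(s|\theta)\,p_{ij}(s).
\]
All these matrices have the same zero pattern. We call the protocol \emph{connected} if they have a single closed communicating class, which may be periodic. In that case let $\pi^\theta$ be the stationary law of $P^\theta$, and put
\begin{equation}\label{eq:rate}
R(\theta,\theta')=\sum_m\pi^\theta_mD_m(\theta\|\theta').
\end{equation}

Each $t$ has its own walk, so we prove convergence through a summable deviation bound. Fix $\theta\neq\theta'$, abbreviate $R=R(\theta,\theta')$, and let $h(u)=\log(u(\theta)/u(\theta'))$. Choose an agent $o$ in the closed class, and let $H\ge1$ bound the expected time to hit $o$ from any agent. Let $g(i)$ be the expected sum of $D_m(\theta\|\theta')-R$ over the agents $m$ visited before a walk started at $i$ hits $o$. Then $|g|\le BH$ and
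\[
g(i)=D_i(\theta\|\theta')-R+\sum_jP^\theta_{ij}g(j).
\]
At $i=o$ this is the expression of $\pi^\theta$ as the mean occupation of an excursion. After appending one fictitious poll at time $0$, the variables
\[
h\big(z_{\bi_\tau}(\bs_{\bi_\tau,t-\tau})\big)-R+g(\bi_{\tau+1})-g(\bi_\tau),\quad 0\le\tau\le t,
\]
are martingale differences bounded by $4BH$. Azuma's inequality gives, for $\epsilon>0$,
\begin{multline}\label{eq:azuma}
\mathbb P_\theta\big\{|h(\bu_{i,t})-(t+1)R|\ge2BH+(t+1)\epsilon\big\}\\
\le2\exp\Big(-\frac{\epsilon^2(t+1)}{32B^2H^2}\Big).
\end{multline}
The Borel--Cantelli lemma now yields $h(\bu_{i,t})/t\to R$ almost surely.

To compare with signal-blind polling, average the stationary flows $\pi_i^\theta P^\theta_{ij}$ over $\theta\in\Theta$. The average is the stationary flow of a chain on the same closed class, with stationary law $\bar\pi=|\Theta|^{-1}\sum_\theta\pi^\theta\ge\pi^\theta/|\Theta|$. Agents outside the class can poll along shortest routes to it. This proves the last assertion of our first result.

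\begin{mytheorem}[Rate of a Signal-Driven Walk]\label{thm:rate}
Every polling protocol produces calibrated beliefs. If it is connected, then for every agent $i$ and all $\theta\ne\theta'$,
\[
\lim_{t\to\infty}\frac1t\log\frac{\bmu_{i,t}(\theta)}{\bmu_{i,t}(\theta')}=R(\theta,\theta')\qquad\mathbb P_\theta\text{-a.s.}
\]
Moreover, some connected signal-blind protocol has rates at least $R(\theta,\theta')/|\Theta|$ for all $\theta\neq\theta'$.
\end{mytheorem}

In particular, $1-\bmu_{i,t}(\theta)$ decays at the rate $R(\theta):=\min_{\theta'\ne\theta}R(\theta,\theta')$.

\section{Approaching Chernoff's Rate: Agents as the States of an Automaton}\label{sec:attain}

Let $\Lambda$ be the set of stationary laws of Markov chains that move along $\cG$. Every circulation is a nonnegative combination of simple cycles, so $\Lambda$ is the convex hull of the uniform laws on the simple cycles of $\cG$, loops included.

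\begin{mydef}[Chernoff's Rate]
The Chernoff rate of $\cG$ in state $\theta$ is
\begin{equation}\label{eq:chernoff}
C(\theta)=\max_{\lambda\in\Lambda}\ \min_{\theta'\ne\theta}\ \sum_m\lambda_mD_m(\theta\|\theta').
\end{equation}
We write $\lambda^\theta$ for a maximizer.
\end{mydef}

If all agents have self-loops, then $\Lambda$ is the whole simplex and \eqref{eq:chernoff} is the constant of \cite{Chernoff}. Clearly $R(\theta)\le C(\theta)$. Our task is to make $\pi^\theta$ resemble $\lambda^\theta$ for all $\theta$ with one protocol. Throughout this section the states are globally identifiable. The positive constants $c$ and $K$ may change from line to line, and do not depend on $N$, $r$ or $\epsilon$.

\paragraph*{Test Words} Fix a list $W=(w_1,\dots,w_L)$ that contains every agent, possibly with repetitions. For a state $a$ and an integer $N$, choose for each position $l$ a sequence of $N$ signals of $w_l$ in which each $s$ occurs $N\ell_{w_l}(s|a)$ times, up to an error of at most one. Arrange these signals as $N$ consecutive laps of $W$, and call the result the \emph{word of $a$}. Let $q_a(\theta)$ be the product of the likelihoods under $\theta$ of its $NL$ letters. Then
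\[
\log\frac{q_a(\theta)}{q_a(a)}=-N\sum_{l=1}^LD_{w_l}(a\|\theta)+O(1),
\]
and identifiability gives
\begin{equation}\label{eq:word}
q_a(\theta)\le Ke^{-cN}q_a(a)\qquad\text{for }\theta\ne a.
\end{equation}

\paragraph*{Replicated Digraphs} Let $\cG^{(r)}$ have agent set $[n]\times[r]$. Each agent in the \emph{community} $\{m\}\times[r]$ has signal structure $\ell_m$ and neighborhood $\cN(m)\times[r]$. Circulations on $\cG^{(r)}$ project to circulations on $\cG$, and those on $\cG$ lift. Therefore replication changes neither $C(\theta)$ nor the best rates of signal-blind polling.

Take $W$ to be a closed walk of $\cG$ through all nodes. Write each $\lambda^a$ as a mixture of uniform laws on simple cycles $\Gamma$, with weights $\omega_a(\Gamma)$. Put $T=(N+2)Le^{cN}$, with $c$ from \eqref{eq:word}. The walk will repeat the following round, which begins at $w_1$.
\begin{enumerate}
\item Draw a candidate $a$ uniformly from $\Theta$, and make one lap of $W$.
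\item Make $N$ further laps, comparing the signals read with the word of $a$. At the first mismatch, finish the current lap and begin a new round.
\item If all letters match, draw $\Gamma$ from $\omega_a$ and begin a last lap of $W$. On first reaching $\Gamma$, circle it a geometric number of times with mean $T/(|\Gamma|q_a(a))\ge1$. Then finish the lap and begin a new round.
\end{enumerate}

This is a finite program. Each of its instructions sits at a node $m$ of $\cG$ and passes control to an instruction at a node of $\cN(m)$, with probabilities that depend only on the signal read at $m$. The word takes $NL$ instructions for each candidate, and the remainder takes a number independent of $N$. So for large $r$ we can choose $N\ge cr$ and give each instruction its own agent in the appropriate community. Unused agents poll along shortest routes to the first instruction. The result is a connected polling protocol on $\cG^{(r)}$.

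Under $\mathbb P_\theta$, the expected time per round spent circling for candidate $a$ is
\[
\frac{T}{|\Theta|}\cdot\frac{q_a(\theta)}{q_a(a)},
\]
and this expectation is divided among the communities in the proportions $\lambda^a$. All other steps take at most $(N+2)L=Te^{-cN}$ units of time. By \eqref{eq:word} and the renewal--reward theorem, $\pi^\theta$ gives each community $m$ a mass of at least $(1-Ke^{-cN})\lambda^\theta_m$. Hence $R(\theta)\ge C(\theta)-Ke^{-cN}$.

The expected time to reach the first instruction from any agent is at most $(N+2)L+2n+T/\min_aq_a(a)$, so we may take $H\le Ke^{KN}$ in \eqref{eq:azuma}. An accuracy $\epsilon$ requires $N=O(\log(1/\epsilon))$, and then $H$ is polynomial in $1/\epsilon$.

\paragraph*{Undirected Networks} Replication is not essential. Suppose that the network is undirected, that every agent has a self-loop, and that each signal structure belongs to a fixed finite list of \emph{types}. Suppose also that some simple path splits into $r$ consecutive segments, each containing every type. Now \eqref{eq:chernoff} is a maximum over all laws on types, and we let $W$ list the types.

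Extend the path to a spanning tree. We assign to each agent $v$ a product $Q_v(\theta)$ of likelihoods, subject to the following condition. Across each tree edge, either the two products agree, or the endpoints can be named $v,w$ so that $Q_w=Q_v\,\ell_v(s|\cdot)$ for a signal $s$ of $v$. Take any weights $y_v>0$ and a small $\kappa>0$. In the first case, each endpoint $v$ polls the other with probability $\kappa/y_v$. In the second case, $v$ polls $w$ with probability $\kappa/y_v$ when she sees $s$ and never otherwise, while $w$ always polls $v$ with probability $\kappa/y_w$. The remaining probability goes to the self-loops. Detailed balance gives
\[
\pi_v^\theta\ \propto\ y_vQ_v(\theta).
\]

Start at one end of the path with $Q=1$. In each even segment we can insert any desired factor, on the edge leaving an agent of the appropriate type, or delete one, on the edge entering such an agent. The product stays constant on odd segments and on branches off the path. We can thus build up $q_a$ and dismantle it again, for each $a$ in turn, using $4|\Theta|NL+1$ segments. For large $r$ this permits $N\ge cr$.

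On the odd segment where $Q=q_a$, give one agent of each type $m$ the weight $\lambda^a_m/q_a(a)$. Give all other agents weight zero, and then add a sufficiently small positive amount to every weight. Before this addition, the segment of $a$ has unnormalized mass $q_a(\theta)/q_a(a)$. So \eqref{eq:word} again gives $R(\theta)\ge C(\theta)-Ke^{-cN}$. Enlarging $K$ covers small $r$ in both constructions, and we arrive at the following.

\begin{mytheorem}[Attainment of Chernoff's Rate]\label{thm:attain}
Assume global identifiability, and consider either
\begin{itemize}
\item[(a)] the replication $\cG^{(r)}$ of a strongly connected digraph, or
\item[(b)] a connected undirected network with all self-loops, containing a simple path of $r$ segments in each of which every type occurs.
\end{itemize}
There is a connected, time-invariant polling protocol with
\[
R(\theta)\ge C(\theta)-Ke^{-cr}\qquad\text{for all }\theta\in\Theta.
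\]
The constants depend only on $\cG$ and its signal structures in (a), and only on the types in (b). In (a), accuracy $\epsilon$ is obtained with $r=O(\log(1/\epsilon))$ and with $H$ in \eqref{eq:azuma} polynomial in $1/\epsilon$.
\end{mytheorem}

\section{Calibrated Rules Are No Faster: Reduction to a Single Walk}\label{sec:converse}

We now allow an agent to read all her neighbors. A \emph{memoryless rule} with $k$ inputs is a Markov kernel $F$ from $\cH^k\times\cH$ to $\cH$. An agent who sees the beliefs $u=(u_1,\dots,u_k)$ and the signal $z$ draws her new belief from $F(u;z)$. We assume no continuity or symmetry. If she has a self-loop, her own last belief is one of the inputs.

Consider the following test network. A source holds the belief $\mathbf x$ given by her signal at time $0$. At time $1$, each of $k$ relays updates it with her own signal $\mathbf y_j$. At time $2$, the tested agent sees a signal $\mathbf z$ and draws her belief from $F(\mathbf x\mathbf y_1,\dots,\mathbf x\mathbf y_k;\mathbf z)$. All signals are independent given the state.

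\begin{mydef}[Calibrated Rule]\label{def:cal}
The rule $F$ is calibrated if its output in the test network is calibrated for every choice of the $k+2$ signal structures.
\end{mydef}

The relays' beliefs are calibrated, so every rule that always turns calibrated inputs into a calibrated output passes this test. Polling passes it by \eqref{eq:record}. A rule may be chosen with full knowledge of the actual network and signal structures, provided that it also passes the test.

Fix a calibrated rule $F$. Let $f_j(v,z)$ be its value when input $j$ is $v$ and all other inputs are $\one$. We derive three properties of $F$ and then turn them into a bound on rates.

\paragraph*{Contrasts} Call a finite list of positive vectors an \emph{experiment} if it sums to $\one$. Experiments are exactly signal structures. Call a formal difference of two lists with equal sums a \emph{contrast}. For a list $\alpha$ and a state $a$, let $\alpha_a=\sum_{v\in\alpha}v(a)\delta_v$, a measure on $\cH$, and extend this notation linearly.

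After scaling down both lists of a contrast and appending the same complementary vector to each, we obtain a difference of two experiments. Thus an expression that is linear in $(\alpha_a)_{a\in\Theta}$ and vanishes on experiments also vanishes on contrasts. Multiplying all vectors of a contrast $\alpha$ by a positive vector $x$ gives a contrast $x\alpha$, and $(x\alpha)_a$ is $x(a)$ times the translate of $\alpha_a$ by $x$.

Given $v\in\cH$ and a state $a$, there are contrasts $\alpha^\eta$ with
\begin{equation}\label{eq:approx}
\alpha^\eta_a\to\delta_v-\delta_\one\quad\text{in total variation as }\eta\downarrow0.
\end{equation}
Indeed, normalize $v(a)=1$ and take the difference of the lists $(v,(\one-v)^++\eta\one)$ and $(\one,(v-\one)^++\eta\one)$.

\paragraph*{The Rule Is Additive} We claim that
\begin{equation}\label{eq:additive}
F(u;z)=\sum_{j=1}^kf_j(u_j,z)-(k-1)F(\one,\dots,\one;z).
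\end{equation}
Fix a state $\theta$, a Borel set $A$ of beliefs with $\mu(\theta)\le1/2$, and an experiment $\zeta$ for the tested agent. For $a\in\Theta$, define
\[
G_a(u)=\nu(a)\!\int\!\!\int_A\frac{1_{\{a=\theta\}}-\mu(\theta)}{1-\mu(\theta)}\,F(u;z)(d\mu)\,\zeta_a(dz).
\]
Then $|G_a|\le1$. If the source has experiment $\xi$ and relay $j$ has experiment $\alpha_j$, calibration implies
\begin{equation}\label{eq:test}
\sum_a\int G_a(xy_1,\dots,xy_k)\,\xi_a(dx)\prod_j\alpha_{j,a}(dy_j)=0.
\end{equation}
This remains true when some of the $\alpha_j$ are contrasts.

For $S\subseteq[k]$ and contrasts $\alpha=(\alpha_j)_{j\in S}$, let $\Psi_a(\alpha)$ be the integral of $G_a$ against $\prod_{j\in S}\alpha_{j,a}$, with the inputs outside $S$ held at $\one$. We show by downward induction on $\sigma=|S|\ge2$ that $\Psi_a(\alpha)=0$ for all $a$ and $\alpha$.

Assume this for all strict supersets of $S$. Holding the inputs outside $S$ at some $x$ instead of $\one$ does not change the integral. To see this, expand $\delta_x=\delta_\one+(\delta_x-\delta_\one)$ in each such input, and apply \eqref{eq:approx} and the induction hypothesis. If the relays outside $S$ are uninformative, \eqref{eq:test} therefore reads
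\begin{equation}\label{eq:test2}
\sum_{x\in\xi}\sum_ax(a)^{1-\sigma}\,\Psi_a(x\alpha)=0.
\end{equation}
An uninformative source gives $\sum_a\Psi_a(\alpha)=0$ for all $\alpha$.

Now fix a state $b$, and let $e_\eta$ be the vector with entry $\eta$ at $b$ and $1$ elsewhere. For $0<\eta<1$ and $w=(1-\eta)/(2-\eta)$, the list $\xi=(we_2,(1-w)e_\eta)$ is an experiment. Apply \eqref{eq:test2} to this $\xi$ and the contrasts $e_{1/2}\alpha$, and use $\sum_a\Psi_a=0$ to eliminate the states other than $b$. We obtain
\[
w(2^{1-\sigma}-1)\Psi_b(\alpha)+(1-w)(\eta^{1-\sigma}-1)\Psi_b(e_{\eta/2}\alpha)=0.
\]
Since $G_b$ is bounded, $\Psi_b(e_{\eta/2}\alpha)=O(\eta^\sigma)$. Letting $\eta\downarrow0$ gives $\Psi_b(\alpha)=0$, which completes the induction.

By \eqref{eq:approx}, all mixed differences of $G_\theta$ of order at least two, based at $(\one,\dots,\one)$, vanish. Thus $G_\theta$ is a sum of functions of one input each. Let $\Delta(z)$ be the difference of the two sides of \eqref{eq:additive} evaluated on $A$. As $G_\theta(u)=\nu(\theta)\int F(u;z)(A)\,\zeta_\theta(dz)$, we have $\int\Delta\,d\zeta_\theta=0$ for every experiment $\zeta$, and hence for every contrast. The uninformative experiment gives $\Delta(\one)=0$, and \eqref{eq:approx} then gives $\Delta(z)=0$ for all $z$. Every Borel set of beliefs splits into two parts, on each of which some fixed state has probability at most $1/2$. This proves \eqref{eq:additive}.

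\paragraph*{The Rule Creates No Evidence} We next claim that
\begin{equation}\label{eq:support}
f_j(v,z)\ \text{is supported on}\ \{\one,z,v,vz\}.
\end{equation}
Let only relay $j$ and the tested agent be informative. Write $(v_1,v_2)=(v,z)$, and fix $q$ outside the four points. We show by induction on $S\subseteq\{1,2\}$ that $q$ has a neighborhood $U$ with $f_j(w_1,w_2)(U)=0$ whenever $w_l=v_l$ for $l\in S$ and $w_l$ is close enough to $\one$ for $l\notin S$.

For $l\in S$ use the experiment $(\eta v_l,\one-\eta v_l)$ with $\eta$ small. For $l\notin S$ use $(w_l/2,\one-w_l/2)$, representing $w_l$ by a vector near $\one$. If $U$ is small, the induction hypothesis shows that the output can lie in $U$ only when the signal $\eta v_l$ occurs for every $l\in S$. This restriction is vacuous when $S=\emptyset$. On that event the posterior given both signals is close to $\prod_{l\in S}v_l\ne q$.

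Suppose that the output lies in $U$ with positive probability. The conditional law of the state given this event is an average of those posteriors. By calibration it is also an average of beliefs in $U$, which is impossible for small $U$. The input $(w_1,w_2)$ has positive probability, so $f_j(w_1,w_2)(U)=0$. The case $S=\{1,2\}$ gives \eqref{eq:support}.

\paragraph*{Discarding a Signal Does Not Help} Let $b_j(v,z)=f_j(v,z)(\{v\})$. Fix an agent $i$, and let $\mathcal Z_i$ consist of $\one$ and her finitely many signals $z_i(s)$. For $v\notin\mathcal Z_i$, we claim that
\begin{equation}\label{eq:drop}
\sum_s\ell_i(s|\theta)\,b_j(v,z_i(s))\log\frac{\ell_i(s|\theta)}{\ell_i(s|\theta')}\ge0.
\end{equation}
Give the tested agent the structure $\ell_i$, give relay $j$ the experiment $(\eta v,\one-\eta v)$, and leave the others uninformative. Since $v\ne\one$, different $\eta$ give different points $\one-\eta v$ of $\cH$. So we can choose $\eta$ with $v\notin(\one-\eta v)\mathcal Z_i$. By \eqref{eq:support}, the output equals $v$ only if the relay sees her first signal. In state $a$, the output $v$ therefore has probability
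\[
\eta v(a)\sum_s\ell_i(s|a)\,b_j(v,z_i(s)).
\]
Calibration makes this proportional to $v(a)$, so the sum does not depend on $a$. The log-sum inequality now gives \eqref{eq:drop}.

\paragraph*{A Dominating Walk} Let every agent of $\cG$ use a calibrated rule. For agent $i$, index the inputs by $j\in\cN(i)$. By \eqref{eq:additive} and \eqref{eq:support}, the measures $F(u;z)$ and $\sum_jf_j(u_j,z)$ agree off $\{\one,z\}$. The inputs $u_j$ can be chosen separately, so the numbers
\[
\sup_v f_j(v,z)\big(\cH\setminus\{\one,z\}\big),\qquad j\in\cN(i),
\]
sum to at most one. For $z=z_i(s)$, increase them to a probability vector $p_{i\cdot}(s)$. This defines a polling protocol.

Fix $\theta$ and a probability vector $\beta$ on $\Theta\setminus\{\theta\}$, and now let
\[
h(u)=\sum_{\theta'\neq\theta}\beta_{\theta'}\log\frac{u(\theta)}{u(\theta')}.
\]
For $0<\gamma\le1$, put $M_i(t)=\mathbb E_\theta\,e^{\gamma h(\bu_{i,t})}$. Outputs in $\{\one,z\}$ contribute at most a constant to $M_i(t)$, as do the terms $f_j(v,z)$ with $v\in\mathcal Z_i$.

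For $v\notin\mathcal Z_i$ and $z=z_i(s)$, the part of $f_j(v,z)$ off $\{\one,z\}$ has mass $b=b_j(v,z)$ at $v$, and any remaining mass, at most $p_{ij}(s)-b$, lies at $vz$. Using $1-e^x\le-x$, its contribution is at most
\[
e^{\gamma h(v)}\big(p_{ij}(s)\,e^{\gamma h(z)}-\gamma\,b\,h(z)\big).
\]
The current signal is independent of the inputs given the state. By \eqref{eq:drop}, the average of $b\,h(z)$ over that signal is nonnegative. Consequently
\begin{align}
M_i(t)&\le K+\sum_jJ_{ij}(\gamma)\,M_j(t-1),\label{eq:recursion}\\
J_{ij}(\gamma)&=\sum_s\ell_i(s|\theta)\,p_{ij}(s)\,e^{\gamma h(z_i(s))},\notag
\end{align}
where $K$ does not depend on the rules or on $t$. Below we use the following consequence of Markov's inequality and the Borel--Cantelli lemma: if $M_i(t)=O(te^{\gamma xt})$, then $\limsup_th(\bu_{i,t})/t\le x$ almost surely.

Suppose first that the rules are time-invariant. Choose a closed communicating class of $p$, and let $\beta$ be concentrated on one state $\theta'$. On this class $J(\gamma)$ is irreducible, and $J(0)=P^\theta$. Its Perron root $\varrho(\gamma)$ is a simple eigenvalue, so it is differentiable, with $\varrho(0)=1$ and
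\[
\varrho'(0)=\sum_{i,j}\pi_i^\theta J_{ij}'(0)=\sum_i\pi_i^\theta D_i(\theta\|\theta').
\]
For $i$ in the class, \eqref{eq:recursion} gives $M_i(t)=O(t\max\{1,\varrho(\gamma)\}^t)$. Letting $\gamma\downarrow0$, we get $\limsup_th(\bu_{i,t})/t\le\varrho'(0)$ almost surely. Now redirect the agents outside the class along shortest routes to it. The resulting protocol is connected and does not depend on $\theta$ or $\theta'$, and its rate \eqref{eq:rate} equals $\varrho'(0)$.

If the rules vary with time, then so do $p$ and $J$, but \eqref{eq:recursion} still holds. By the minimax theorem, we can choose $\beta$ so that $d_i=\sum_{\theta'}\beta_{\theta'}D_i(\theta\|\theta')$ has average at most $C(\theta)$ on every cycle. Let $\phi(i)$ be the supremum, over finite walks from $i$, of the sum of $d_m-C(\theta)$ over all positions but the last. It is finite, and $\phi(j)\le\phi(i)-d_i+C(\theta)$ for $j\in\cN(i)$. Since $h(z_i(\bs_{i,t}))$ has mean $d_i$ and absolute value at most $B$, Hoeffding's lemma gives
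\[
\sum_jJ_{ij}(\gamma)e^{\gamma\phi(j)}\le e^{\gamma\phi(i)}\,e^{\gamma C(\theta)+\gamma^2B^2/2}.
\]
Iterating \eqref{eq:recursion} and letting $\gamma\downarrow0$, we obtain $\limsup_th(\bu_{i,t})/t\le C(\theta)$ almost surely, for every $i$. Finally, $h$ is at least the smallest of the log-ratios that it averages, and for each $\theta'\neq\theta$,
\begin{equation}\label{eq:odds}
-\log(1-\mu(\theta))\le\log\big(1+\mu(\theta)/\mu(\theta')\big).
\end{equation}
We have thus proved the converse.

\begin{mytheorem}[Optimality of Signal-Driven Polling]\label{thm:converse}
Let the agents of a strongly connected network use memoryless rules that are calibrated in the sense of Definition~\ref{def:cal}.
\begin{itemize}
\item[(a)] Even if the rules vary with time, every agent satisfies
\[
\limsup_{t\to\infty}-\frac1t\log\big(1-\bmu_{i,t}(\theta)\big)\le C(\theta)\quad\mathbb P_\theta\text{-a.s.}
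\]
\item[(b)] If the rules are time-invariant, there are an agent $i$ and a connected polling protocol on the same network whose rates $R$ satisfy, for all $\theta\neq\theta'$,
\[
\limsup_{t\to\infty}\frac1t\log\frac{\bmu_{i,t}(\theta)}{\bmu_{i,t}(\theta')}\le R(\theta,\theta')\quad\mathbb P_\theta\text{-a.s.}
\]
\end{itemize}
\end{mytheorem}

\paragraph*{The Remaining Gap} Part (b) also shows that the exponential order in Theorem~\ref{thm:attain}(a) cannot be improved in general. Suppose that some node $m$ of $\cG$ has zero mass under every maximizer of \eqref{eq:chernoff} for $\theta$, and positive mass under every maximizer for $\theta'$. Take any connected protocol on $\cG^{(r)}$.

By the Markov chain tree theorem \cite{AT}, $\pi^\theta_v$ is proportional to the sum, over spanning trees of the closed class directed to $v$, of the products of their transition probabilities. Corresponding entries of $P^\theta$ and $P^{\theta'}$ differ by a factor of at most $e^B$. Hence, as in \cite{HC,OC},
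\begin{equation}\label{eq:tree}
\pi^\theta\ge e^{-2Bnr}\,\pi^{\theta'}.
\end{equation}

Let $\epsilon$ be the larger of $C(\theta)-R(\theta)$ and $C(\theta')-R(\theta')$. For each of the two states, divide $\Lambda$ into finitely many polytopes on which the objective in \eqref{eq:chernoff} is linear. Every nonoptimal vertex falls short of the optimum by at least a fixed $c_1>0$. So the projection of the stationary law to $[n]$ is a mixture of vertices in which the nonoptimal ones have weight at most $\epsilon/c_1$. Community $m$ therefore has mass at most $\epsilon/c_1$ under $\pi^\theta$, and at least $c_2(1-\epsilon/c_1)$ under $\pi^{\theta'}$, for a fixed $c_2>0$. By \eqref{eq:tree}, $\epsilon\ge e^{-Kr}$. Combining this with Theorems~\ref{thm:attain}(a) and~\ref{thm:converse}(b) and with \eqref{eq:odds} gives the following.

\begin{mytheorem}[Exponential Gap]\label{thm:gap}
Assume global identifiability. Suppose that some node of $\cG$ is used by no maximizer of \eqref{eq:chernoff} in one state and by every maximizer in another. Among time-invariant calibrated memoryless rules on $\cG^{(r)}$, the smallest possible shortfall of the almost-sure learning rate from $C(\theta)$, in the worst case over agents and states, is $e^{-\Theta(r)}$ as $r\to\infty$.
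\end{mytheorem}

\begin{myexample}Specialists on a Directed Ring.\end{myexample}
Let $\Theta=[n]$, and let $\cN(i)=\{i,i+1\}$ modulo $n$. Agent $i$ has a binary signal, which equals $1$ with probability $p$ if the state is $i$ and with probability $q<p$ otherwise. Let $D$ be the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(q)$, and let $D'$ be the reverse one. Then
\[
R(\theta,\theta')=\pi^\theta_\theta D+\pi^\theta_{\theta'}D'.
\]
For signal-blind polling, the average of this expression over ordered pairs is $(D+D')/n$. Its best worst-case rate is therefore $(D+D')/n$, attained by the uniform law.

Now let each agent use her own last belief as her prior when her signal is $1$, and poll her successor when it is $0$. The walk stays at agent $\theta$ for a mean time $1/(1-p)$ and at each other agent for a mean time $1/(1-q)$. In every state,
\[
R(\theta)=\frac{(1-q)D+(1-p)D'}{(1-q)+(n-1)(1-p)}.
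\]
For $n=10$, $p=0.99$ and $q=0.01$, this is $4.17$. The best signal-blind worst-case rate is $0.90$, and Chernoff's rate is $4.50$. If $q\to0$ and then $p\to1$, the ratio of $R(\theta)$ to $(D+D')/n$ tends to $n$. So the factor $|\Theta|$ in Theorem~\ref{thm:rate} is sharp.

\section{Concluding Remarks}\label{sec:conclusions}

We studied gossip without recall when an agent observes her signal before choosing a neighbor. Beliefs remain exact posteriors, and the backward walk can concentrate on the agents who are most useful in the true state, although the protocol does not know that state. On the two families of networks in Theorem~\ref{thm:attain}, this brings the learning rate exponentially close to Chernoff's. No memoryless rule that is calibrated in the sense of Definition~\ref{def:cal} can exceed that rate.

Our protocols are tuned to the signal structures and the graph, although their calibration does not depend on this tuning. The converse does not cover agents with additional memory, or rules whose calibration relies on knowing where their inputs come from, such as multiplying beliefs known to be independent. On a given finite network, Theorem~\ref{thm:converse} reduces the best time-invariant rates to a finite-dimensional optimization of \eqref{eq:rate}. We have not solved that optimization in closed form, nor have we optimized the exponent of the error probability.

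\end{document}
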